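# A Short Proof of the Age Formula for Energy-Harvesting Random Access with Probing, Under Decoupling and Renewal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Zhao and Yang derived a formula for the network-average Age of Information (AoI) of energy-harvesting nodes that probe the channel before transmitting. Their derivation treats the nodes as decoupled and the transmission attempts as a renewal process. Under the same two assumptions, we give a shorter proof for all three access mechanisms, both energy regimes and the boundary between them. Deleting the silent rounds turns the battery into a reflected random walk, whose law is verified in one line. The three terms of the formula are then the three parts of the mean wait for the next delivery. Read as an exact statement about the protocol, with no assumptions, the formula is false in general, and we give a counterexample in each regime.

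## I. Introduction

A node powered by harvested energy must pause whenever its battery runs low. On a shared channel it can also lose a full charge in a collision. The AoI measures the effect of both losses on the freshness of the receiver's data.

Because batteries and collisions interact, closed-form analyses usually assume some independence. Ngo et al. [3] do so for slotted ALOHA. Zhao et al. [2] solve a bulk-service chain for the battery and approximate the intervals between attempts as i.i.d. Zhu et al. [5] account exactly for correlated failures in a backoff protocol without batteries.

Li, Zhao and Yang [1] extend the method of [2] to probing and reservation. Their proof of [1, Theorem 1], the only one we know, solves six families of balance equations and normalizes the solution. It then inserts two moments of the inter-attempt time into an AoI formula taken from [2]. We avoid these steps with two classical tools. The first is Lindley's recursion [6], whose stationary law is geometric when upward steps have size one (see [7]). The second is the equality in law of backward and forward recurrence times. Zhao et al. [4, (26)] have already used the forward wait to express the AoI of a probing source with a finite battery, in matrix form.

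This note makes three contributions:

- Under the decoupling assumption of [1], we find the active probability and the battery law in active rounds without computing the probability of any silent state.
- Adding the renewal assumption of [1], we obtain its AoI formula term by term from a single expected waiting time.
- For the protocol itself, we show that both parts of the formula can fail. We also prove the energy-sufficient part exact for two of the mechanisms when harvesting strictly exceeds consumption and the contention probability is below one.

## II. System Model

### A. Network Configuration

There are $n$ nodes on a collision channel. In each round, each node independently harvests one energy unit with probability $\xi\in(0,1)$ and stores it in an unbounded battery. A probe costs one unit and a packet costs $M\ge1$ units. A node is *active* if it starts the round with at least $M+1$ units, and *silent* otherwise. The *surplus* of an active node is its battery level minus $M+1$.

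### B. Transmission Protocols

An active node probes with probability $q\in(0,1)$. A sole prober reserves the channel and delivers a fresh packet. If there is no sole prober, one of the following rules applies.

- *All-active nodes competition (AUC):* each active node transmits with probability $\eta$.
- *Reserved nodes competition (RUC):* each prober transmits with probability $\eta$.
- *Strict avoid free competition (SAFC):* no node transmits.

Put $p_{\rm ac}=\eta$, $q\eta$ and $0$ in the three cases, respectively.

### C. Performance Metric

The age $\Delta(t)$ of a tagged node is $t$ minus the last round before $t$ in which it delivered a packet. By symmetry, the network-average AoI is $\bar\Delta=\lim_{T\to\infty}T^{-1}\sum_{t=1}^T\Delta(t)$.

### D. Modeling Assumptions

The following assumptions are not displayed as hypotheses in [1], but its proof uses both.

**Assumption 1 (decoupling).** The tagged battery is a Markov chain. In a silent round it gains a unit with probability $\xi$. In active rounds it suffers i.i.d. net losses $D$ with the following law, where $P_h,P_d>0$.

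| $D$ | $-1$ | $0$ | $1$ | $M-1$ | $M$ | $M+1$ |
|---|---|---|---|---|---|---|
| probability | $P_h$ | $P_i$ | $P_r$ | $P_e$ | $P_u$ | $P_d$ |

Every other node is active independently with probability $p_{\rm a}$, the long-run fraction of active rounds of this chain. Reservation failure is assigned its network-wide probability. After a failure, active nodes contend independently with probability $p_{\rm ac}$, regardless of the probing phase.

An active node thus reserves the channel with probability $\rho=q(1-p_{\rm a}q)^{n-1}$, and reservation fails with probability $1-np_{\rm a}\rho$. Adding the two ways to transmit gives the attempt probability $p_{\rm T}$ and the success probability $p_{\rm s}$ of an attempt:

$$p_{\rm T}=\rho+(1-np_{\rm a}\rho)\,p_{\rm ac},\qquad p_{\rm T}p_{\rm s}=\rho+(1-np_{\rm a}\rho)\,p_{\rm ac}(1-p_{\rm a}p_{\rm ac})^{n-1}.\tag{1}$$

The $P_y$, written $P_{a,y}$ in [1], may depend on the mechanism and on $p_{\rm a}$. We never use their form, so the proof applies at every self-consistent value of $p_{\rm a}$.

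Let $\sigma_x$ be the long-run fraction of active rounds with surplus $x$, with $\sigma_x=0$ for $x<0$. Let $\Omega_{deep},\Omega_{std},\Omega_{eco}$ be the probabilities that an attempt has net cost $M+1$, $M$, $M-1$.

**Assumption 2 (renewal).** The node alternates between access and recharge phases. In each access round it attempts with probability $p_{\rm T}\le1$, and an attempt succeeds with probability $p_{\rm s}$. After each attempt it is silent for the $T_E\ge0$ rounds needed to harvest a deficit of $Q$ units, where

$$\mathbb P(Q=l)=\Omega_{deep}\,\sigma_{M+1-l}+\Omega_{std}\,\sigma_{M-l}+\Omega_{eco}\,\sigma_{M-1-l},\qquad 1\le l\le M+1,\tag{2}$$

and $Q=0$ otherwise. All these draws are independent.

Assumption 1 is used in Section III-A and Appendix A of [1]. Assumption 2 is used in its Appendix C and in its equation (3), which rests on the i.i.d. approximation in [2, (12)]. Our (1) and (2) are [1, (5)–(7)] and [1, (16)].

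## III. Analysis

### A. Unified Analysis

Write $x^+=\max(x,0)$ and

$$\mu=\mathbb E[D]=(M+1)P_d+MP_u+(M-1)P_e+P_r-P_h .$$

The energy-constrained condition [1, (8)] is $\mu>0$, and the characteristic equation [1, (10)] is $\mathbb E[z^{D+1}]=z$.

**Lemma 1.** *Under Assumption 1, $p_{\rm a}=\xi/(\xi+\mu^+)$. If $\mu>0$, the equation $\mathbb E[z^{D+1}]=z$ has a unique root $z\in(0,1)$, and $\sigma_x=(1-z)z^x$ for $x\ge0$. If $\mu\le0$, then $\sigma_x=0$ for $x\le M$.*

*Proof:* Given in Appendix A. ∎

**Lemma 2.** *For the process of Assumption 2, with any $p_{\rm T},p_{\rm s}\in(0,1]$ and any law of $Q$ on $\{0,\dots,M+1\}$, almost surely*

$$\bar\Delta=\frac1{p_{\rm T}p_{\rm s}}+\Big(\frac1{p_{\rm s}}-1\Big)\frac{\mathbb E[Q]}{\xi}+\frac{\mathbb E[Q(Q+1)]}{2\xi^2\,(1/p_{\rm T}+\mathbb E[Q]/\xi)}.\tag{3}$$

*Proof:* Given in Appendix B. ∎

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold, under any of the three mechanisms. If $\mu>0$, then*

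$$\bar\Delta=\frac1{p_{\rm T}p_{\rm s}}+\Big(\frac1{p_{\rm s}}-1\Big)\mathbb E[T_E]+\frac{\mathbb E[T_E^2]+\mathbb E[T_E]}{2\,(1/p_{\rm T}+\mathbb E[T_E])}.\tag{4}$$

*Here $p_{\rm T}$ and $p_{\rm s}$ are given by (1) with $p_{\rm a}=\xi/(\xi+\mu)$, the law of $Q$ is (2) with $\sigma_x=(1-z)z^x$ for $x\ge 0$, and*

$$\mathbb E[T_E]=\sum_{l=1}^{M+1}\mathbb P(Q=l)\frac l\xi,\qquad \mathbb E[T_E^2]=\sum_{l=1}^{M+1}\mathbb P(Q=l)\frac{l(l+1-\xi)}{\xi^2}.\tag{5}$$

*If $\mu\le0$, then*

$$\bar\Delta=\frac1{q(1-q)^{n-1}+p_{\rm ac}(1-p_{\rm ac})^{n-1}\big(1-nq(1-q)^{n-1}\big)}.\tag{6}$$

*Proof:* Given $Q=l$, the time $T_E$ is a sum of $l$ independent geometric variables with mean $1/\xi$ and variance $(1-\xi)/\xi^2$. This gives (5). Hence $\mathbb E[T_E]=\mathbb E[Q]/\xi$ and $\mathbb E[T_E^2]+\mathbb E[T_E]=\mathbb E[Q(Q+1)]/\xi^2$, so (3) is (4). For $\mu>0$, Lemma 1 supplies $p_{\rm a}$ and $\sigma_x$. For $\mu\le0$, it gives $p_{\rm a}=1$ and $Q=0$, so (3) reduces to $1/(p_{\rm T}p_{\rm s})$, which is (6) by (1). ∎

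**Remark 1 (comparison with the printed statement).** The sums in [1, (14)–(15)] stop at $l=M$, although [1, (16)] gives mass to $l=M+1$. We read this as a misprint. The printed sums result from moving that mass to $Q=0$, a law that Lemma 2 also covers.

In [1, (12)], $p_{\rm a}$ appears as $\xi S_0/(P_d(1-z))$, with $1/S_0$ given by the five-term bracket in [1, (11)]. This equals our value. Multiply the bracket by $P_d(1-z)$ and substitute $P_i-1=-(P_h+P_r+P_e+P_u+P_d)$. The first three terms become
$$(1-z)P_d+P_h/z-P_h+(M-1)(P_e+P_u+P_d)+\xi,$$
and the last two become $P_u+(1+z)P_d+P_r-P_h/z$. The total is $\xi+\mu$.

### B. Case Studies

The proof of Theorem 1 does not depend on this subsection or on Section IV. They concern the protocol of Sections II-A and II-B without Assumptions 1 and 2.

*1) AUC and SAFC.* Here (6) is exact strictly inside the energy-sufficient regime.

**Proposition 1.** *Consider AUC with $\eta<1$, or SAFC. Suppose that, when all nodes are active, each spends on average less than $\xi$ units per round. Then (6) holds almost surely for the protocol itself.*

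*Proof:* Given in Appendix C. ∎

*2) RUC.* Here (6) can fail. Take $n=1$, $\eta>0$ and $\xi>(M+1)q$, so that $\mu=(M+1)q-\xi<0$. The battery drifts upward, so the node is eventually always active. It delivers exactly when it probes, and thus $\bar\Delta=1/q$. Formula (6) gives the smaller value $1/(q+q\eta(1-q))$.

## IV. Numerical Results

We evaluate one example by hand to show that (4) can also fail for the protocol itself. Take RUC with $n=2$, $M=1$, $\eta=1$ and $\xi=q$.

A node now transmits exactly when it probes. The two batteries are therefore independent chains of the type in Lemma 1, with $D=2\cdot\mathbb 1\{\text{probe}\}-\mathbb 1\{\text{harvest}\}$. Thus $\mu=q>0$ and $p_{\rm a}=1/2$. Dividing the characteristic equation by $1-z$ gives $q(1-q)=qz+q(1-q)z^2$, so $z\le1-q$.

Each battery is irreducible, aperiodic and positive recurrent, so the pair is ergodic. In steady state, both batteries equal $2$ with probability $(p_{\rm a}(1-z))^2\ge q^2/4$. From that state, with probability at least $q^{4k}$, both nodes harvest in each of the next $k$ rounds and probe whenever active. The batteries then stay equal and every packet collides. Hence $\mathbb P(\Delta>k)\ge q^{4k+2}/4$, and summing over $k\ge0$ gives

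$$\bar\Delta\ge\frac{q^2}{4(1-q^4)}.$$

At $q=0.999$ this exceeds $62$. On the other hand, (1) gives $p_{\rm T}\le1$ and $p_{\rm T}p_{\rm s}>0.749$. Since $Q\le2$, the three terms of (3) are at most $1.34$, $0.68$ and $2.01$. So (4) is below $4.1$, whatever the weights $\Omega$ and under either reading of the sums in Remark 1.

## V. Conclusion

Under the decoupling and renewal assumptions used in [1], its AoI formula follows from a reflected random walk and one mean waiting time. Without them the formula fails in general, so no unconditional proof exists. Under the conditions of Proposition 1, its energy-sufficient part is exact for the protocol itself.

## Appendix A

Let $X_k$ and $D_k$ be the surplus and the net loss in the $k$-th active round. A silent node recharges one unit at a time, so it resumes with surplus exactly $0$. Hence

$$X_{k+1}=(X_k-D_k)^+ .$$

Let $R_k=\sum_{j\le k}(D_j-X_j)^+$ be the total deficit created in the first $k$ active rounds, and let $C_k=D_1+\dots+D_k$. Then $X_k=X_1-C_{k-1}+R_{k-1}$, so $R_k=\max(R_{k-1},\,C_k-X_1)$ with $R_0=0$. The strong law gives $R_k/k\to\mu^+$. Each missing unit costs an independent geometric number of silent rounds with mean $1/\xi$. The first $k$ active rounds therefore come with $k\mu^+/\xi+o(k)$ silent rounds, and $p_{\rm a}=\xi/(\xi+\mu^+)$.

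Suppose $\mu>0$. The polynomial $\mathbb E[z^{D+1}]-z$ is strictly convex on $[0,1]$, equals $P_h>0$ at $0$, and vanishes at $1$ with slope $\mu$. It thus has exactly one root $z\in(0,1)$. Let $X$ be independent of $D$, with $\mathbb P(X\ge x)=z^x$ for $x\ge0$. For $x\ge1$ we have $x+D\ge0$, so

$$\mathbb P\big((X-D)^+\ge x\big)=\mathbb E[z^{x+D}]=z^x .$$

This law is stationary for $(X_k)$, which is irreducible because $P_h,P_d>0$. Hence $\sigma_x=(1-z)z^x$.

Suppose $\mu\le0$. A round with $X_k\le M$ increases $R_k$ whenever $D_k=M+1$, which has probability $P_d$ independently of the past. Since $R_k=o(k)$, the strong law forces such rounds to have frequency zero. ∎

## Appendix B

Let $Z_t$ be the number of units still missing at the start of round $t$, so that $Z_t=0$ in access rounds. Together with the delivery indicator, this is a finite Markov chain with one recurrent class. From one attempt to the next, it spends on average $1/p_{\rm T}$ rounds at $0$ and $\mathbb P(Q\ge l)/\xi$ rounds at each $l\ge1$. These sum to $L=1/p_{\rm T}+\mathbb E[Q]/\xi$. In steady state, therefore,

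$$\mathbb E[Z_t]=\sum_{l\ge1}\frac{l\,\mathbb P(Q\ge l)}{\xi L}=\frac{\mathbb E[Q(Q+1)]}{2\xi L}.$$

Take the two-sided stationary version of the chain. Let $W$ count the rounds from $t$ through the next delivery, inclusive. The events $\{\Delta(t)>k\}$ and $\{W>k\}$ each say that a block of $k$ consecutive rounds has no delivery, so they are equally likely. By the ergodic theorem, $\bar\Delta=\mathbb E[\Delta(t)]=\mathbb E[W]$. The same limit holds from any initial state, since the process restarts after its first delivery.

The wait $W$ has three parts:

1. The access rounds through the first delivery. Their number is geometric with mean $1/(p_{\rm T}p_{\rm s})$.
2. One recharge after each failed attempt. There are $1/p_{\rm s}-1$ failures on average, and the recharges are independent of their number, each with mean $\mathbb E[Q]/\xi$.
3. The rest of the current recharge, with mean $\mathbb E[Z_t]/\xi$.

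These are the three terms of (3). ∎

## Appendix C

Run the network beside a copy with unlimited energy, using the same coin tosses. The two act identically in any round in which all nodes are active. In the copy, each node's cumulative net gain is a random walk with positive drift, so its minimum is almost surely finite. Hence there is a $K$ such that, if all batteries hold at least $K$ units, all nodes stay active forever with probability at least $1/2$.

From any state, such levels are reached in $K$ rounds with probability at least $(\xi(1-q)(1-p_{\rm ac}))^{nK}>0$: it suffices that every node harvests and none spends. So, given any finite history, the probability that all nodes are eventually always active is bounded below by a positive constant. By Lévy's zero–one law, this event is almost sure.

The delivery indicators then eventually agree with those of the copy, which are i.i.d. Under AUC and SAFC the contention decisions are independent of probing, so the delivery probability is exactly the denominator of (6). Lemma 2 with $Q=0$ now gives (6). ∎
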